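# Secure Index Coding Is Universal for Capacity Regions, up to Scaling and Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network coding can be reduced to index coding, and the reduction has been extended to networks with eavesdroppers. We determine how far such reductions can go. A compact, convex, downward-closed set of rate tuples is a scaled coordinate projection of the zero-error, perfect-secrecy capacity region of a secure index-coding instance if and only if an algorithm can list a dense set of its rational points. Two eavesdroppers without side information suffice, and our instances have the same projected region under vanishing error and strong secrecy. In particular, every discrete memoryless network with rational transition probabilities and independent single-origin messages has its capacity region realised in this way. For messages of equal size, one eavesdropper suffices to realise every upper semicomputable number, up to an added integer, as an optimal broadcast rate.

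## I. Introduction

A reduction between two communication problems lets us study a large class of networks through a small one. Index coding is a natural target, as it has one sender, one noiseless broadcast link, and receivers that differ only in what they know and want. El Rouayheb et al. [1] and Effros et al. [2] mapped every network-coding instance to an index-coding instance so that codes translate in both directions.

Ong, Kliewer, Vellambi, and Yeoh [3] (see also [4]) carried this over to secure index coding [5], in which eavesdroppers also hear the broadcast. Their network-to-index translation is for noiseless networks, and uses a broadcast length matched exactly to the link capacities. Their index-to-network translation in [3] assumes deterministic source vertices.

This paper asks which capacity problems can be reduced to secure index coding. There is one evident restriction: a capacity region is approached from the inside by listing codes, so only sets that can be listed in this way can occur. We show that for convex, downward-closed sets there is no other restriction, up to scaling and projection.

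The closest earlier results concern undecidability and entropy cones. Li [6] proved that exact solvability of network and index coding is undecidable. Related results for entropy vectors and index-coding thresholds are in [7]–[9]. These do not describe which regions or numbers occur. The paper [10] realises every compact convex set that is computably approximable from the *outside* as a scaled projection of a section of the almost entropic cone. Capacity regions are approximable from the *inside*, so that theorem covers only the computable ones. Uncomputable capacities of Gaussian networks are obtained in [11], which also passes through convex sets of normalised ranks. In form, our results resemble the characterisation of the entropies of multidimensional shifts of finite type [12].

### A. Main Contributions

1. Theorem 1 shows that a compact, convex, downward-closed set is a scaled projection of a zero-error, perfect-secrecy index-coding region exactly when it is enumerable. Two eavesdroppers without side information suffice. For our instances, vanishing error and strong secrecy give the same projection.
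2. Theorem 2 characterises, up to an added integer, the zero-error, perfect-secrecy broadcast rates for messages of equal size. All occur with one eavesdropper that knows no message and targets nine. Some are transcendental, and some are uncomputable.
3. Corollary 1 reduces the strong-secrecy capacity region of every discrete memoryless network with rational transition probabilities and independent single-origin messages to secure index coding. This includes broadcast, interference, relay, and wiretap channels. Secure network coding is also covered.
4. Corollary 2 shows that no computable mapping back to secure network coding with randomised vertices preserves even the existence of a positive rate. So no other computable mapping removes the determinism assumption from [3, Theorem 1].

The reductions preserve rates but not codelengths. We make no claim for weak secrecy, in which leakage is divided by the codelength.

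### B. Approaches

The proofs have three ingredients.

**I.1** We encode a recursively enumerable set of rational vectors in the normalised nullities of solutions of binary matrix equations. Integers are represented as orders of eigenvalues, and Matiyasevich's theorem [13] supplies the equations.

**I.2** We encode matrix equations in receivers, and show that every code with vanishing error and leakage contains an *exact* solution. The exact encoding through the Fano configuration follows [14] and [6]. For approximate codes, we adapt the group of clusters of almost commuting permutations due to Kun and Thom [15], and use self-correction in the spirit of [16].

**I.3** Step I.2 needs alphabet sizes that agree within a factor $1+o(1)$, whereas equal rates allow a factor $2^{o(n)}$. We use a second eavesdropper to force this much finer agreement.

## II. Problem Definition and Notation

Logarithms are to base 2, and $[q]=\{1,\dots,q\}$.

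### A. Secure index coding

*1) Instances:* We follow [3], [5]. An instance $\mathbb I$ has finitely many messages, receivers, and eavesdroppers. We write $U\Rightarrow W$ for a receiver that knows the messages $U$ and wants the messages $W$. Eavesdropper $r$ knows the messages $X_{\mathcal B_r}$ and targets the messages $X_{\mathcal A_r}$.

*2) Codes:* A code gives each message $x$ a finite alphabet, of size $|x|\ge1$. The messages are independent and uniform. The sender, which may use private randomness, broadcasts $C\in\{0,1\}^n$, where $n\geq1$. Each receiver decodes from $C$ and the messages it knows.

The rate of $x$ is $(\log|x|)/n$. The *error* is the probability that some receiver fails, and the *leakage* is $\max_r I(X_{\mathcal A_r};C,X_{\mathcal B_r})$. A code is *perfect* if both are zero. A sequence of codes is *strongly secure* if both tend to zero.

*3) Capacity:* Let $\mathcal C_0(\mathbb I)$ be the closure of the set of rate tuples of perfect codes. Let $\mathcal C(\mathbb I)\supseteq\mathcal C_0(\mathbb I)$ be the set of limits of rate tuples of strongly secure sequences.

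For codes in which all messages have a common size $q\ge2$, the *broadcast rate* $\beta_0(\mathbb I)$ is the infimum of $n/\log q$ over perfect codes. Similarly, $\beta(\mathbb I)\le\beta_0(\mathbb I)$ is the infimum of $\liminf n/\log q$ over strongly secure sequences.

### B. Enumerable sets

A *corner* is a non-empty compact convex set $K\subset[0,\infty)^d$ such that $0\le R'\le R\in K$ implies $R'\in K$. It is *enumerable* if it is the closure of a recursively enumerable set of rational points.

A corner that is the closure of a computable sequence of real points is enumerable. Indeed, list each rational $R'\ge0$ for which some point $R$ of the sequence satisfies $R'_i=0$ or $R'_i<R_i$ for every $i$.

A real number is *lower* (*upper*) *semicomputable* if the set of rationals below (above) it is recursively enumerable.

### C. Matrix systems

A *matrix system* $\Sigma$ has finitely many unknowns, one of them called $I$, and finitely many equations of the forms
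$$T_a+T_b=T_c,\qquad T_aT_b=T_c .$$
We always include $TI=T$ and $IT=T$ for each unknown $T$. A *solution* consists of a finite-dimensional $\mathbb F_2$-space $V$ and linear maps on $V$ that satisfy the equations, with $I$ the identity. By naming subexpressions, any finite list of non-commutative polynomial equations over $\mathbb F_2$ can be put in this form. This includes equations between block matrices.

### D. Asymptotic notation

For sequences of finite random variables, *whp* means with probability tending to one. We write $U\to W$ if $W=f(U)$ whp for some sequence of functions $f$, and $U\leftrightarrow W$ if also $W\to U$. Allowing randomised $f$ makes no difference. *Nearly uniform* means at total variation distance $o(1)$ from uniform. We use three facts.

**F.1** Let $W$ be nearly uniform on a set of size $N$, let $U$ lie whp in a set of size $N'$, and let $U\to W$. Then $N'\ge(1-o(1))N$. If also $W\to U$ and $N'\le(1+o(1))N$, then $U$ is nearly uniform on its set.

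**F.2** If $(U,R)\to W$ and $R$ is independent of $(U,W)$, then $U\to W$.

**F.3** Let $S$ be nearly uniform on a finite vector space, with subspaces $H,H_1,\dots,H_k$. If the cosets satisfy $(S+H_1,\dots,S+H_k)\to S+H$, then eventually $\bigcap_i H_i\subseteq H$.

F.1 follows by counting the values of $W$ that can be recovered, and F.2 by fixing $R$. If the inclusion in F.3 fails, any guess succeeds with probability at most $1/2+o(1)$.

## III. Mapping from Enumerable Sets to Secure Index Coding

### A. Set-to-matrix mapping

**Proposition 1.** *From a program listing a non-empty set $Q\subseteq([0,1]\cap\mathbb Q)^d$, one can compute a matrix system $\Sigma$ whose unknowns include $T_1,\dots,T_d$, with $T_i^2=T_i$, such that the following holds. The nullity vectors*
$$\kappa=\Big(\frac{\dim\ker T_i}{\dim V}\Big)_{i\in[d]}$$
*of the solutions with $V\ne0$ include every point of $Q$, and all lie in the convex hull of $Q$.*

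The proof is in Section IV.

### B. Matrix-to-index coding configuration mapping

*1) The core:* There are nine *base* messages $s_i,s_i',s_i''$, $i\in[3]$. Write $s=(s_1,s_2,s_3)$ and $s'=(s_1',s_2',s_3')$. There are also *derived* messages, each named by a formal *label* in brackets. A label is only a name, and all messages remain independent.

**R.1** For each $i$, add a derived message for each sum of two or three of $s_i,s_i',s_i''$. This gives seven messages for each $i$. Whenever three of them formally sum to zero modulo 2, add the three receivers that know two and want the third.

**R.2** For each unknown $T$ and each $i<j$ in $[3]$, add $z=[s_i+Ts_j]$, with receivers $(s_i,s_j)\Rightarrow z$ and $(z,s_j)\Rightarrow s_i$. For $T=I$, also add $(z,s_i)\Rightarrow s_j$.

**R.3** For each equation $T_aT_b=T_c$, add
$$([s_1+T_as_2],[s_2+T_bs_3])\Rightarrow[s_1+T_cs_3].$$

**R.4** For each equation $T_a+T_b=T_c$, add $z=[s_1+s_2+T_cs_3]$, with receivers
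$$([s_1+T_cs_3],s_2)\Rightarrow z,\qquad ([s_1+Is_2],s_3)\Rightarrow z,$$
$$([s_1+T_as_3],[s_2+T_bs_3])\Rightarrow z,\qquad (z,s_2,s_3)\Rightarrow s_1 .$$

**R.5** Call the messages added in R.2 and R.4 *test* messages. For each test message $z=[L(s)]$, add $z^+=[L(s+s')]$, with receivers
$$([s_i+s_i'])_{i\in[3]}\Rightarrow z^+,\qquad (z,s')\Rightarrow z^+,\qquad (z^+,s')\Rightarrow z .$$

*2) The instance $\mathbb I_1$:* Here $d=1$. Add to the core one message $v$ and the receiver $(v,s_1)\Rightarrow[s_1+T_1s_2]$. There is one eavesdropper, which knows no message and targets the base messages. Let $M_1$ be one more than the number of derived messages.

*3) The instance $\mathbb I_2$:* Add to the core *payload* messages $y=(y_1,\dots,y_d)$ and derived messages $u_i=[s_1+T_is_2+y_i]$. List all derived messages, including the $u_i$, as $z_1,\dots,z_J$.

Add *pad* messages $x_1,\dots,x_{J+1}$, and also denote the base messages by $x_{J+2},\dots,x_N$, where $N=J+10$. Put $x_{N+1}=x_1$. Finally, add *mask* messages
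$$w_j=[x_j+\omega x_{j+1}+z_j],\qquad j\in[N].$$
In this label, $\omega$ is a formal scalar and $z_j$ stands for its own label. The term $z_j$ is absent when $j>J$. Write $x=(x_1,\dots,x_N)$, $w=(w_1,\dots,w_N)$, and $x_{-k}$ for $x$ without $x_k$. Add these receivers:

**R.6** $(s_1,s_2,y_i)\Rightarrow u_i$ and $(u_i,s_1)\Rightarrow(y_i,[s_1+T_is_2])$, for $i\in[d]$.

**R.7** $(x,y)\Rightarrow w$, and $(w_j,x_{-k},y)\Rightarrow x_k$ for $j\in[N]$ and $k\in\{j,j+1\}$.

**R.8** $(w_j,x_j,x_{j+1})\Rightarrow z_j$, for $j\in[J]$.

**R.9** $(z_j,x_{-k},y)\Rightarrow x_k$, for $j\in[J]$, where $x_k$ is a chosen base message with identity coefficient in the label of $z_j$. Every such label has one.

There are two eavesdroppers, and neither knows any message. The first targets $(x,y)$, and the second targets $(w,y)$. Let $M_2=J+N$.

### C. Universality results

**Theorem 1.** *For a corner $K\subseteq[0,1]^d$, the following are equivalent.*

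*(a) $K$ is enumerable.*

*(b) $K=M\pi\,\mathcal C_0(\mathbb I)$ for some instance $\mathbb I$, positive integer $M$, and projection $\pi$ onto the rates of $d$ messages.*

*(c) $K=M\pi\,\mathcal C_0(\mathbb I)=M\pi\,\mathcal C(\mathbb I)$ for some such $\mathbb I,M,\pi$, where $\mathbb I$ has two eavesdroppers and neither has side information.*

*In (c), $\mathbb I$, $M$, and $\pi$ can be computed from a program listing a dense set of rational points of $K$. Deterministic binary linear perfect codes attain a dense subset of $K/M$.*

**Theorem 2.** *For $\alpha\in[0,1]$, the following are equivalent.*

*(a) $\alpha$ is lower semicomputable.*

*(b) $\beta_0(\mathbb I)=M-\alpha$ for some instance $\mathbb I$ and integer $M$.*

*(c) $\beta_0(\mathbb I)=\beta(\mathbb I)=M-\alpha$ for some integer $M$ and some instance with one eavesdropper, which has no side information and targets nine messages.*

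In both theorems, (c) implies (b). To see that (b) implies (a), fix the alphabets, the length, and the decoders. Zero error and zero leakage are then rational linear conditions on the transition probabilities of the encoder. So it is decidable whether a perfect code with given alphabets and length exists, and the rate tuples of perfect codes form a computable sequence. By Section II-B, $K$ is enumerable. Likewise, $\beta_0$ is upper semicomputable.

It remains to show that (a) implies (c). For Theorem 1, apply Proposition 1 to a listed dense set $Q$ of rational points of $K$. Take $\mathbb I_2$, $M_2$, and the projection onto the payload rates. For Theorem 2, apply it to $Q=\{0\}\cup(\mathbb Q\cap[0,\alpha))$, and take $\mathbb I_1$ and $M_1$. Sections V and VI prove achievability and the converse.

## IV. Proof of Proposition 1

### A. Expressing nilpotency

Invertibility and similarity can be expressed with additional unknowns. So can nilpotency, because a binary matrix $A$ is nilpotent if and only if
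$$\begin{pmatrix}0&0&A\\ I&0&0\\0&I&0\end{pmatrix}\quad\text{is similar to some matrix}\quad\begin{pmatrix}A&0&0\\ *&A&0\\ *&*&A\end{pmatrix}.\tag{1}$$

Indeed, (1) gives $\chi(t^3)=\chi(t)^3$ for the characteristic polynomial $\chi$ of $A$. In characteristic 2, the left side has three times as many distinct non-zero roots as the right side. So there are none.

Conversely, let $A$ be a nilpotent Jordan block. The left matrix in (1) is then nilpotent with a one-dimensional kernel. It is therefore similar to a single Jordan block of three times the size, which has the required form. Direct sums give the general case.

### B. Construction of the system

Matiyasevich's theorem [13] states that every recursively enumerable set of tuples of non-negative integers is a projection of the set of non-negative integer zeros of an integer polynomial, and that the polynomial can be computed. Apply it to
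$$\{(a,b):(a_i/(b_i+1))_{i\in[d]}\in Q\}.$$
Write the $j$th variable as $(m_j-1)/2$ and clear denominators. We obtain an integer polynomial $P$ such that $\tau\in Q$ if and only if
$$P(m_1,\dots,m_r)=0,\qquad \tau_i(m_{d+i}+1)=m_i-1\quad(i\in[d])\tag{2}$$
for some odd positive integers $m_1,\dots,m_r$.

Let $D\ge1$ bound the degree in each $m_j$. Divide each equation by $\prod_jm_j^D$, put $\xi_j=1/m_j$, and move negative terms across. Each equation now equates two sums, with repetitions allowed, of monomials
$$\tau_i^{e}\prod_j\xi_j^{e_j},\qquad e\in\{0,1\},\quad 0\le e_j\le D.\tag{3}$$

Introduce commuting invertible unknowns $\Lambda_1,\dots,\Lambda_r$ and idempotents $F_1,\dots,F_d$. Set $T_i=I+F_i$, so that $\ker T_i=\operatorname{im}F_i$. For each $(j,l)\in[r]\times[D]$, introduce a *counter* $(Z,U,E)=(Z_{jl},U_{jl},E_{jl})$ satisfying
$$\begin{gathered}ZU=\Lambda_jUZ,\qquad E^2=ZE=EZ=E,\\ U\text{ and }Z+I+E\text{ are invertible},\qquad U(I+E)\text{ is nilpotent}.\end{gathered}\tag{4}$$
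Require that operators from different counters commute, that each $F_i$ commutes with all counters, and that each $\Lambda_j$ commutes with all of these operators.

To the monomial (3), assign the idempotent $F_i^e\prod_j\prod_{l\le e_j}E_{jl}$. For each equation, form block-diagonal matrices $P_1$ and $P_2$ from the idempotents of its two sides, padded with zero blocks to equal size. Require
$$P_1=G_1P_2G_2,\qquad P_2=G_3P_1G_4,\tag{5}$$
where the blocks of the $G_k$ are new unknowns commuting with every $\Lambda_j$. This defines $\Sigma$.

### C. Every point of $Q$ occurs

Let $(m,\tau)$ satisfy (2), and let $b$ be a common denominator of the $\tau_i$. Since the $m_j$ are odd, some finite field $\mathbb F$ of characteristic 2 has an element $\zeta_j$ of order $m_j$ for every $j$. Put
$$V=\mathbb F^b\otimes\bigotimes_{j,l}\mathbb F^{m_j},\qquad \Lambda_j=\zeta_jI .$$
Let $F_i$ be a projection of rank $\tau_ib$ on the first factor. On factor $(j,l)$, with basis $(v_k)$ indexed modulo $m_j$, let $Zv_k=\zeta_j^kv_k$ and $Uv_k=v_{k+1}$, and let $E$ be the coordinate projection onto $v_0$.

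Then (4) holds, and the normalised rank of each assigned idempotent equals its monomial. So $P_1$ and $P_2$ have equal rank, and (5) has an $\mathbb F$-linear solution. Viewed over $\mathbb F_2$, this solution has nullity vector $\tau$.

### D. Only convex combinations occur

Take any solution, and extend scalars to the algebraic closure. Let $W\neq0$ be a joint generalised eigenspace of the $\Lambda_j$, with eigenvalues $\zeta_j$. The order $m_j$ of $\zeta_j$ is finite and odd.

Consider a counter $(j,l)$ and a subspace $W'\subseteq W$ invariant under it and under $\Lambda_j$. We claim that
$$\operatorname{rank}E|_{W'}=(\dim W')/m_j.\tag{6}$$
Let $W'_\mu$ be the generalised $\mu$-eigenspace of $Z$ in $W'$. By (4), $Z$ is the identity on $\operatorname{im}E$, and $Z+I$ is invertible on $\ker E$. So $E$ projects onto $W'_1$ along the other $W'_\mu$. Since $U^{-1}ZU=\Lambda_jZ$, the map $U$ sends $W'_\mu$ bijectively onto $W'_{\zeta_j\mu}$.

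If $\mu$ is not a power of $\zeta_j$, the nilpotent map $U(I+E)$ acts invertibly on $\sum_kW'_{\zeta_j^k\mu}$, so this space is zero. Thus $W'$ is the direct sum of $m_j$ spaces of equal dimension, one of which is $W'_1$. This proves (6).

Put $\tau_i=\operatorname{rank}(F_i|_W)/\dim W$. Apply (6) to one factor at a time, taking $W'$ to be the image in $W$ of the preceding factors. It follows that the normalised rank on $W$ of each assigned idempotent equals its monomial. The matrices in (5) restrict to $W$, so (2) holds and $\tau\in Q$. The nullity vector of $V$ is the average of these vectors $\tau$ with weights $\dim W/\dim V$. ∎

## V. Proof of Theorems 1 and 2 – the Forward Direction

### A. Code construction

Take a solution on $V$ with nullity vector $\kappa\in Q$.

For $\mathbb I_1$, give every message the alphabet $V$. For each derived message, broadcast its sum with the value of its label. Also broadcast $T_1(v+s_2)$, using $\operatorname{rank}T_1$ bits. The length is $(M_1-\kappa)\dim V$.

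For $\mathbb I_2$, we first choose $\omega$. At $y=0$, the labels of the masks form the vector $(B+\omega\Pi)x$, where $\Pi$ is a cyclic shift and $B$ is a fixed binary matrix. As $\Pi$ is invertible, $\det(B+\omega\Pi)$ is a non-zero polynomial in $\omega$. Choose a non-zero $\omega$ that is not a root, in a finite extension $\mathbb F$ of $\mathbb F_2$. Replace $V$ by $V\otimes\mathbb F$, which leaves $\kappa$ unchanged.

Give $y_i$ the alphabet $\ker T_i$, and all other messages the alphabet $V$. For each $z_j$ and each $w_j$, broadcast its sum with the value of its label. The length is $M_2\dim_{\mathbb F_2}V$. The payload rates are $\kappa/M_2$, and all other rates are $1/M_2$.

### B. Decoding criteria

Given $C$, knowing a labelled message is equivalent to knowing the value of its label. So it suffices to check each receiver with messages replaced by their labels.

For R.3, we have $(s_1+T_as_2)+T_a(s_2+T_bs_3)=s_1+T_cs_3$. For R.6, applying $T_i$ to $T_is_2+y_i$ gives $T_is_2$, and hence $y_i$. For R.7, we use $\omega\ne0$ and the fact that the label of $z_j$ involves no pad. The extra receiver of $\mathbb I_1$ obtains $T_1s_2$ from $v$ and $T_1(v+s_2)$. The other cases are immediate from the labels and the equations of $\Sigma$.

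### C. Security criteria

In $\mathbb I_1$, the components of $C$ are padded by the derived messages and by $T_1v$. So $C$ is independent of the base messages.

In $\mathbb I_2$, the same argument shows that $(x,y)$ is uniform given $C$. Given $C$, the pair $(w,y)$ is a bijective affine function of $(x,y)$, by the choice of $\omega$. So it is also uniform, and the code is perfect.

Taking closures, we obtain $\beta_0(\mathbb I_1)\le M_1-\alpha$ and $K\subseteq M_2\pi\,\mathcal C_0(\mathbb I_2)$.

## VI. Proof of Theorems 1 and 2 – the Backward Direction

### A. Some decodability properties

The next two lemmas are proved in Appendices A and B. The number $q$ may vary along the sequence.

**Lemma 1.** *Let $a,b,c,[a+b],[b+c],[a+c],[a+b+c]$ be random variables in $[q]$, with $(a,b,c)$ nearly uniform. Suppose that whenever three of them formally sum to zero modulo 2, any two determine the third whp. Then there are an $\mathbb F_2$-space $G$ with $|G|=(1+o(1))q$ and $G$-valued variables $\hat a,\hat b$ such that*
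$$a\leftrightarrow\hat a,\qquad b\leftrightarrow\hat b,\qquad [a+b]\leftrightarrow\hat a+\hat b .$$

**Lemma 2.** *Let $(S,R)$ be nearly uniform on $A^2$, where $A$ is a finite $\mathbb F_2$-space. If*
$$S\to z,\qquad S+R\to z^+,\qquad (z,R)\to z^+,\qquad (z^+,R)\to z,$$
*then $z\leftrightarrow S+H$ for some subspace $H$.*

**Proposition 2.** *Assign to the messages of the core random variables in $[q]$. Suppose that the base variables are nearly uniform on $[q]^9$, and that $U\to W$ for every receiver $U\Rightarrow W$ of the core. Then, eventually, $\Sigma$ has a solution on a space $V$ with $|V|=(1+o(1))q$. Moreover, there are $V$-valued variables $\hat s_i\leftrightarrow s_i$ such that $[s_1+Ts_2]\leftrightarrow\hat s_1+T\hat s_2$ for every unknown $T$.*

*Proof:* By R.1 and Lemma 1, there are spaces $G_i$ and variables with $s_i\leftrightarrow\hat s_i$, $s_i'\leftrightarrow\hat s_i'$, and $[s_i+s_i']\leftrightarrow\hat s_i+\hat s_i'$. The sizes $|G_i|$ are powers of two whose ratios tend to one, so they are eventually equal. By F.1, $(\hat s,\hat s')$ is nearly uniform on $A^2$, where $A=G_1\oplus G_2\oplus G_3$.

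By R.2 and R.4, $s\to z$ for each test message $z$. So R.5 and Lemma 2 give $z\leftrightarrow\hat s+H_z$. By F.1, the index of $H_z$ is at most $(1+o(1))q$. Being a power of two, it is eventually at most $|G_1|$.

Let $z=[s_i+Ts_j]$, and let $k$ be the third index. By R.2 and F.3, $G_k\subseteq H_z$ and $H_z\cap G_i=0$. With the index bound, this shows that $H_z$ is the sum of $G_k$ and the graph of a linear map $T^{ij}:G_j\to G_i$. Thus
$$z\leftrightarrow\hat s_i+T^{ij}\hat s_j .$$
The additional receiver for $T=I$ makes $I^{ij}$ injective, hence bijective. Identify the three spaces with one space $V$ through $I^{12}$ and $I^{23}$.

By R.3 and F.3, each equation $T_aT_b=T_c$ gives $T_a^{12}T_b^{23}=T_c^{13}$. The equations $TI=T$ and $IT=T$ give $T^{12}=T^{13}=T^{23}$. So we can drop the superscripts, and all product equations hold.

For $z$ in R.4, the first three receivers show that $H_z$ contains $(T_cv,0,v)$, $(v,v,0)$, and $(T_av,T_bv,v)$ for all $v\in V$. So it contains $((T_a+T_b+T_c)v,0,0)$. The fourth receiver gives $H_z\cap G_1=0$. Hence $T_a+T_b=T_c$. ∎

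### B. Some security properties

Consider a strongly secure sequence for either instance. For an eavesdropper without side information, the leakage is the average over $C$ of the relative entropy between the conditional law of its target and the uniform law.

By the inequalities of Markov and Pinsker, there is a set of *typical* codewords, of probability $1-o(1)$, with the following property. Conditioned on any sequence of typical codewords, every target is nearly uniform, and $U\to W$ for every receiver $U\Rightarrow W$.

### C. Proof of the converse in Theorem 1

Condition on a sequence of typical codewords for $\mathbb I_2$.

*1) The alphabets have nearly equal sizes:* The pair $(x,y)$ is nearly uniform, so R.7 and F.1 give
$$|w_j|\ge(1-o(1))\max\{|x_j|,|x_{j+1}|\}.$$
The pair $(w,y)$ is also nearly uniform, and $(x,y)\to(w,y)$. So
$$\prod_j|w_j|\le(1+o(1))\prod_j|x_j| .$$
Hence both $|w_j|/|x_j|$ and $|w_j|/|x_{j+1}|$ tend to one for every $j$. Let $q$ be the largest of these $2N$ sizes. All of them equal $(1-o(1))q$.

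*2) The code contains a solution:* Each $z_j$ is whp a function of the base messages and $y$. It is therefore independent of the pads $(x_j,x_{j+1})$, up to total variation $o(1)$. Fixing suitable values of these pads in the decoder of R.8 shows that $z_j$ lies whp in a set of at most $|w_j|\le q$ values.

We can thus recode all base and derived variables into $[q]$, and Proposition 2 gives a solution on $V$. Its nullity vector $\kappa$ lies in $K$ by Proposition 1 and convexity. If $V=0$, put $\kappa=0$.

*3) The payloads are small:* By R.6,
$$(u_i,s_1)\to(\hat s_1,T_i\hat s_2,y_i).$$
The right side is nearly uniform on a set of size $|V|\,|\operatorname{im}T_i|\,|y_i|$, and the left side has at most $q^2$ values after recoding. By F.1,
$$\log|y_i|\le\dim\ker T_i+o(1).\tag{7}$$

*4) The broadcast is long:* By R.9 and F.1, the original alphabets satisfy $|z_j|\ge(1-o(1))q$. Now remove the conditioning. The triple $(C,x,y)$ determines all messages whp, so F.1 gives
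$$2^n\ge(1-o(1))\prod_j|z_j|\prod_j|w_j|\ge(1-o(1))|V|^{M_2}.$$
Hence $n\ge M_2\dim V$ eventually. With (7), this gives $M_2(\log|y_i|)/n\le\kappa_i+o(1)$. As $K$ is closed and downward closed, $M_2\pi\,\mathcal C(\mathbb I_2)\subseteq K$. ∎

### D. Proof of the converse in Theorem 2

All alphabets now have the same size $q\ge2$. So Proposition 2 applies, conditioned on any sequence of typical codewords. It gives a solution with $V\ne0$ and, by Proposition 1, $|\ker T_1|\le|V|^\alpha$.

The extra receiver gives $(v,s_1)\to T_1\hat s_2$. All messages are therefore determined whp by $v$, the eight base messages other than $s_2$, and $(I+T_1)\hat s_2\in\ker T_1$. So the message tuple lies whp in a set of size at most $(1+o(1))q^{9+\alpha}$.

Fix $\theta\in(0,1)$. For each typical codeword, take a smallest set of message tuples with conditional probability at least $1-\theta$. Applying the bound to the codeword whose set is largest, we see that it holds for all these sets at once. Their union has probability at least $1-\theta-o(1)$ under the uniform law on $q^{9+M_1}$ tuples. Thus
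$$2^n\ge(1-\theta-o(1))\,q^{M_1-\alpha}.$$
Since $\log q\ge1$ and $\theta$ is arbitrary, $\beta(\mathbb I_1)\ge M_1-\alpha$. ∎

## VII. Mappings between Networks and Secure Index Coding

### A. Network-to-index coding mapping

A *rational memoryless network* has finitely many nodes and eavesdroppers, joined by a memoryless channel with finite alphabets and rational transition probabilities. It has $d$ independent uniform messages. Each originates at one node and is wanted by one or more other nodes. A node's channel input depends on its own messages, its private randomness, and its past channel outputs. Each eavesdropper observes its own channel outputs and targets a set of messages. There may be no eavesdroppers.

The capacity region consists of the limits of rate tuples as the length grows and the error and unnormalised leakage vanish. The next lemma is proved in Appendix C.

**Lemma 3.** *The capacity region of a rational memoryless network is an enumerable corner, and a listing program can be computed from the network. The same holds for a secure network-coding instance [3] with rational link capacities and randomised vertices, in which each message is wanted at a vertex other than its origin.*

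Dividing the region by an integer bound on the rates and applying Theorem 1 gives the following.

**Corollary 1.** *From any network in Lemma 3, one can compute an integer $M$ and a secure index-coding instance $\mathbb I$, with two eavesdroppers and no eavesdropper side information, such that the capacity region of the network equals $M\pi\,\mathcal C_0(\mathbb I)=M\pi\,\mathcal C(\mathbb I)$.*

### B. Index-to-network coding mapping

Call a message *usable* if it has positive rate at some point of the capacity region. The next statement holds for both the perfect and the strong criterion.

**Corollary 2.** *No algorithm maps every secure index-coding instance with a marked message to a secure network-coding instance with a marked message, as in Lemma 3, so that one marked message is usable exactly when the other is.*

*Proof:* Given a Turing machine, list $0$, and list all rationals in $[0,1]$ if the machine halts. By Theorem 1, the payload of the resulting instance is usable exactly when the machine halts. It therefore suffices to decide usability in secure network coding. We use a connectivity criterion of a known kind [17].

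Delete the links of zero capacity. Let $o$ be the origin of the marked message. For each of its destinations $t\neq o$, let $G_t$ be the subgraph induced by $t$ and its ancestors. We claim that the message is usable if and only if, for every $t$, we have $o\in G_t$ and every eavesdropper targeting the message leaves some undirected $o$–$t$ path in $G_t$ unobserved.

Suppose that this holds. Give the other messages rate zero. For each $t$ separately, split a message bit into uniform additive shares, one for each such eavesdropper. (If there is none, route the bit directly.) To deliver the share assigned to eavesdropper $r$, send a fresh key along each link of a path that $r$ does not observe. Each vertex of the path other than $t$ routes to $t$ the sum of its incident keys, and $o$ also adds the share. Then $t$ recovers the share. The routed sums are jointly uniform whatever the share is, so $r$ learns nothing about the bit.

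Conversely, the case $o\notin G_t$ is clear. Otherwise, some $r$ observes every link crossing a partition of $G_t$ that separates $o$ from $t$. The messages and keys on the two sides are independent. As the graph is acyclic, their values producing given symbols on the crossing links form a product set. So they remain independent given those symbols. The information that $t$'s estimate carries about the message is thus at most the leakage, and Fano's inequality forces rate zero. ∎

## Appendix A: Proof of Lemma 1

Write $p=[a+b]$, $r=[b+c]$, $m=[a+c]$, and $t=[a+b+c]$. After changes on an event of probability $o(1)$, we may assume that $(a,b,c)$ is uniform and that $p(a,b)$, $r(b,c)$, $m(a,c)$, and $t(a,b,c)$ are functions. Each decoding relation then holds whp at any uniformly distributed triple.

For fixed $a$, the map $b\mapsto p$ is injective on the set where $b$ is correctly decoded from $(a,p)$. Extend it to a permutation of $[q]$. Treating the other relations in the same way, we obtain families of permutations such that, whp,
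$$p=A_ab,\qquad r=B_cb=D_bc,\qquad t=A'_ar=B'_cp .$$
Let $d_H$ be the normalised Hamming distance on permutations. It is invariant under left and right multiplication. Write $g\approx h$ if $\mathbb E\,d_H(g,h)=o(1)$. Then $B'_cA_a\approx A'_aB_c$.

### A. Two almost commuting families

Take fresh independent uniform $a_0,c_0$, and set $\lambda_a=A_{a_0}^{-1}A_a$ and $\rho_c=B_{c_0}^{-1}B_c$. Since $\lambda_a=(B'_cA_{a_0})^{-1}(B'_cA_a)$, and likewise with $c_0$,
$$B_c\lambda_aB_c^{-1}\approx(A'_{a_0})^{-1}A'_a\approx B_{c_0}\lambda_aB_{c_0}^{-1}.$$
Hence $\rho_c\lambda_a\approx\lambda_a\rho_c$.

Next put $b^*=\lambda_ab$ and $c^*=D_{b^*}^{-1}D_bc$. Each of the triples
$$(a,b,c),\quad(a_0,b^*,c^*),\quad(a,b^*,c^*),\quad(a_0,b,c^*)$$
is uniform. Whp, the first two have the same $p$ and $r$, and hence the same $m$. The relations $(a,r)\to t$ and $(m,b)\to t$ then give
$$t(a,b^*,c^*)=t(a,b,c)=t(a_0,b,c^*).$$
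From $(t,c)\to p$, we get $p(a,b^*)=p(a_0,b)$ whp. Thus $\lambda_a^2\approx1$.

Fix $a_0,c_0$ so that both approximations still hold. The pairs $(b,p)$ and $(b,r)$ are nearly uniform by F.1. Hence so are $(b,\lambda_ab)$ and $(b,\rho_cb)$.

### B. The group

For a permutation $g$, put $\operatorname{def}(g)=\mathbb E_c\,d_H(g\rho_c,\rho_cg)$. This is subadditive and unchanged by inversion. Call $x\in[q]$ *regular* if $\rho_cx$ is within total variation $\delta$ of uniform. Call $a$ *good* if $\operatorname{def}(\lambda_a)\le\delta$ and $d_H(\lambda_a^2,1)\le\delta$. Choose positive $\delta\to0$ so slowly that all but a fraction $\delta$ of the $x$ are regular, and all but a fraction $\delta$ of the $a$ are good.

Let $\Gamma_k=\{g:\operatorname{def}(g)\le k\delta\}$. For $g\in\Gamma_5$, define
$$\mathcal N(g)=\big\{(x,gx):x\text{ is regular},\ \Pr\nolimits_c[g\rho_cx\ne\rho_cgx]\le\sqrt\delta\big\}.$$
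Markov's inequality gives $|\mathcal N(g)|\ge(1-6\sqrt\delta)q$. For small $\delta$, we have two properties.

(i) If $\mathcal N(g)$ and $\mathcal N(h)$ share a pair $(x,y)$, then $g\rho_cx=h\rho_cx$ with probability at least $1-2\sqrt\delta$. So $d_H(g,h)\le3\sqrt\delta$. Conversely, if $d_H(g,h)\le1/2$, the two sets meet. Thus $d_H\le1/2$ is an equivalence relation $\sim$ on $\Gamma_5$, with classes of diameter at most $3\sqrt\delta$. Inequivalent elements have disjoint sets $\mathcal N$, so there are at most $(1+o(1))q$ classes.

(ii) Let $g\sim h$, $(x,y)\in\mathcal N(g)$, and $(x,y')\in\mathcal N(h)$. With positive probability, $\rho_cy=g\rho_cx=h\rho_cx=\rho_cy'$. Hence $y=y'$. So the sets $\mathcal N$ of one class cover at most $q$ pairs.

The nearly uniform pair $(b,\lambda_ab)$ lies whp in $\mathcal N(\lambda_a)$ with $a$ good. By (ii), the set $\mathcal L$ of classes containing some $\lambda_a$ with $a$ good has size at least $(1-o(1))q$.

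Let $G\supseteq\mathcal L$ be the set of classes that meet $\Gamma_2$, so that $|G|=(1+o(1))q$. Take $g\in\Gamma_4$, and let $\lambda$ range over good representatives of $\mathcal L$. The elements $g\lambda\in\Gamma_5$ lie in $|\mathcal L|$ different classes. Since $2|\mathcal L|$ exceeds the number of classes, $g\lambda\sim\lambda'$ for two such representatives. Hence $g\sim\lambda'\lambda^{-1}\in\Gamma_2$.

Multiplying representatives from $\Gamma_2$ therefore defines an operation on $G$. It is well defined and associative, because different choices or bracketings give permutations within distance $12\sqrt\delta<1/2$. The identity and inverses are inherited, so $G$ is a group.

All elements of $\mathcal L$, and hence more than three quarters of $G$, satisfy $g^2=1$. For such a $g$, more than half of all $h$ satisfy $h^2=(gh)^2=1$, and so commute with $g$. Thus $g$ is central, and $G$ is abelian. The solutions of $g^2=1$ then form a subgroup, which must be $G$. So $G$ is an $\mathbb F_2$-space, and we write it additively.

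### C. The labels

Let $\Delta(x,y)$ be the class of any $g\in\Gamma_2$ with $(x,y)\in\mathcal N(g)$, when one exists. It is well defined by (i), and injective in $y$ by (ii). For good $a$, let $\hat a$ be the class of $\lambda_a$.

Take independent uniform $x_0,a_1,a$, and put $y=\lambda_{a_1}x_0$. Whp, $a$ and $a_1$ are good, $(x_0,y)\in\mathcal N(\lambda_{a_1})$, and $(x_0,\lambda_ay)\in\mathcal N(\lambda_a\lambda_{a_1})$. In that case,
$$\Delta(x_0,\lambda_ay)=\hat a+\Delta(x_0,y).$$
The triple $(x_0,y,a)$ is nearly uniform. So we can fix $x_0$ such that the injective partial map $\phi=\Delta(x_0,\cdot)$ satisfies $\phi(\lambda_ab)=\hat a+\phi(b)$ whp.

Put $\hat b=\phi(b)$, and assign undefined values arbitrarily. Then $b\leftrightarrow\hat b$ and $p\leftrightarrow\hat a+\hat b$. Finally, $(\hat a,b)\to(p,b)\to a$, so $\hat a\leftrightarrow a$ by F.2. ∎

## Appendix B: Proof of Lemma 2

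We may assume that $(S,R)$ is uniform, $z=f(S)$, and $z^+=g(S+R)$. Draw $\tilde S$ uniformly from the fibre of $f$ containing $S$, and let $\mu$ be the law of $S+\tilde S$. Put
$$e(h)=\Pr[f(S+h)\ne f(S)].$$
This function is subadditive.

The pairs $(S,R)$ and $(\tilde S,R)$ are both uniform, so $(z,R)\to z^+$ gives $g(S+R)=g(\tilde S+R)$ whp. Let $R'$ be fresh and uniform. Apply $(z^+,R)\to z$ at the uniform pairs $(S+R+R',R')$ and $(\tilde S+R+R',R')$. Whp,
$$f(S+R+R')=f(\tilde S+R+R').$$
Here $S+R+R'$ is uniform and independent of $S+\tilde S$. Hence $\mathbb E_{h\sim\mu}\,e(h)=o(1)$. Choose $\delta\to0$ such that $D=\{h:e(h)\le\delta\}$ has $\mu(D)\ge1-\delta$.

Let $H=\{h:e(h)\le1/4\}$, and take $h\in H$. The resampling steps from $S$ and from $S+h$ can be coupled to agree whenever $f(S)=f(S+h)$. So $\mu$ is within total variation $1/4$ of its translate by $h$. It follows that $D+h$ meets $D$, and so $e(h)\le2\delta$. By subadditivity, $H$ is eventually a subspace containing $D$.

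A uniform element of the coset $S+H$ has the same value of $f$ as $S$ with probability at least $1-2\delta$. So $S+H\to z$. Conversely, $\tilde S$ is generated from $z$ alone, and lies in $S+H$ with probability at least $1-\delta$. So $z\to S+H$. ∎

## Appendix C: Proof of Lemma 3

We use the random-binning method of [18]; see [19] for its use in wireline networks. The argument is the same for both network models.

Take any code of length $n$, with messages $X_i$ and leakage $\eta$. Let $h_i$ be the largest conditional entropy of $X_i$ given a destination's estimate of it. Put
$$h=\sum_ih_i,\qquad r_i=\max\{0,\log|X_i|-\eta-h-1\}.$$
We claim that every tuple $0\le R\le r/n$ is achievable at all large lengths.

Run the code $k$ times independently. When $r_i=0$, treat $X_i^k$ as private randomness, and omit $i$ below. By the Slepian–Wolf theorem, there are functions $F_i$ of $X_i^k$, of total length at most $k(h+1/3)$, that let every destination correct its estimates with exponentially small error. Write $F=(F_i)$.

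Let $Y$ be an eavesdropper's observation in one run, and let $\mathcal J$ be a non-empty subset of its target. Then
$$H(X_{\mathcal J}\mid Y)\ge\sum_{i\in\mathcal J}r_i+h+1 .$$
Outside an exponentially unlikely event, Chernoff's bound gives $p(X_{\mathcal J}^k|Y^k)\le2^{-k(H(X_{\mathcal J}|Y)-1/6)}$, and counting gives $p(F|Y^k)\ge2^{-k(h+1/2)}$. There,
$$p(X^k_{\mathcal J}\mid Y^k,F)\le2^{-k(\sum_{i\in\mathcal J}r_i+1/3)}.\tag{8}$$

Bin each $X_i^k$ independently and uniformly into $\lfloor2^{knR_i}\rfloor$ bins, with index $W_i$. Let $L$ be the number of bin tuples for the target. Discard the exceptional event, and fix a bin tuple and a value of $(Y^k,F)$. Expand the variance of the conditional probability of this bin tuple according to the set $\mathcal J$ on which two message tuples agree. The empty set contributes nothing. By (8), every other set contributes at most $2^{-k/3}/L^2$.

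So, on average over the binning, the targeted indices are exponentially close to being uniform and independent of $(Y^k,F)$. The same holds for a fictitious eavesdropper that sees nothing and targets everything. Fix a binning and a value $f$ of $F$ for which all these distances and the decoding error are exponentially small.

The $X_i^k$ remain independent given $F=f$. In the new code, the message is a uniform $W_i$, and its origin draws $X_i^k$ from the conditional law given $W_i$ and $F_i=f_i$. The resulting joint law is exponentially close to the old law given $F=f$. As the messages have $O(k)$ bits, both the error and the mutual-information leakage vanish. This proves the claim.

Conversely, along any sequence of codes defining a point of the capacity region, $\eta=o(1)$, and $h=o(n)$ by Fano's inequality. So $r/n$ tends to that point. The region is therefore the closure of the union of the boxes $0\le R\le r/n$. It is bounded, downward closed, and convex by time sharing. By continuity, codes with rational randomisation suffice. These can be listed and their vectors $r/n$ computed, so the region is enumerable. ∎
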